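# Sharp Limits for Learning the Jumps of Path-Dependent NJ-ODEs from Noisy and Dependent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Path-Dependent Neural Jump ODE (PD-NJ-ODE)* learns optimal forecasts from noisy observations whose times may depend on earlier readings (Andersson et al., 2024). This guarantee does not cover the jump that the prediction should make when a reading arrives. We determine how well any method can learn these jumps. Consider an $\alpha$-Hölder process with Gaussian noise of unknown variance, observed in every time cell of length $h$ with high probability. With infinitely many training paths, the optimal worst-case error has order $h^{2\alpha}$ if the observation times are independent, and order
$$\big(h^{2\alpha+1}/\log(1/h)\big)^{2\alpha/(4\alpha+1)}$$
if they are only conditionally independent. Dependence is therefore harmless for the forecasts but has a polynomial price for the jumps. We also find the minimax rate for the noise variance for every number of paths. For nonparametric regression with a sequential design, it shows that root-$n$ estimation of the variance is possible exactly when $\alpha\ge 1/\sqrt8$, in place of the classical threshold $1/4$.

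## 1 Introduction

The optimal online prediction of an irregularly observed process evolves continuously between observations and jumps when a new one arrives. The Neural Jump ODE (Herrera et al., 2021) and its path-dependent version (Krach et al., 2022) have one network for each of these two parts. Andersson et al. (2024) extended the convergence theory to noisy observations and to observation times that depend on the recorded past. To handle noise, they removed the loss term that trains the jump, and their theorems control only the left limits at observation times. They argue that the jumps are learned nevertheless, because a wrong jump would spoil the forecasts that follow it.

This argument requires that the next observation can come arbitrarily soon. If observations are a distance $h$ apart, the next forecast determines the jump only up to the drift over one gap, which can have order $h^\alpha$ for an $\alpha$-Hölder process. We ask how far the guarantee can be extended to the jumps, by any loss and any architecture. The answer is as follows, with $\ell=\log(1/h)$.

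| Error of the jump | general $\alpha\le1$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|
| Read off the next forecast | $h^\alpha$ | $h^{1/2}$ | $h$ |
| Optimal, dependent times | $(h^{2\alpha+1}/\ell)^{2\alpha/(4\alpha+1)}$ | $h^{2/3}\ell^{-1/3}$ | $h^{6/5}\ell^{-2/5}$ |
| Optimal, independent times | $h^{2\alpha}$ | $h$ | $h^2$ |

The middle row is our main result. The lower bound comes from two Gaussian processes that are observed under the same known rule and produce exactly the same law of the data. An explicit estimator matches it, including the logarithm.

### 1.1 Related Work

Heiss et al. (2024) and Krach et al. (2026) prove convergence of NJ-ODEs in stronger metrics that include the values after the jumps, for targets observed without noise. For noisy targets, Heiss et al. return to the weaker metric of Andersson et al. Krach et al. (2026), referring to Crowell et al. (2025), note that the jumps can be controlled when arbitrarily close observations are possible. We are not aware of earlier lower bounds for the jumps.

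The closest statistical results concern the noise variance in regression with an $\alpha$-Hölder mean. The minimax error is $n^{-2\alpha}+n^{-1/2}$ for an equidistant design (Wang et al., 2008) and $n^{-4\alpha/(4\alpha+1)}+n^{-1/2}$ for i.i.d. designs (Shen et al., 2020). Both have the root-$n$ threshold $1/4$. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat rough i.i.d. designs in higher dimensions. In none of these works does the design react to the responses. Our results for independent times are essentially those of Wang et al. and are included for comparison. It is known that adaptive sampling biases sample means (Nie et al., 2018) and can cost a logarithmic factor in linear regression (Khamaru et al., 2021). Here it changes the exponent, and the loss persists with unlimited data.

We borrow several tools. These are Tweedie's formula (Robbins, 1956), the innovations representation of a Gaussian sequence (Kailath, 1968), and the moment matching and plateau functions of Wang et al. and Shen et al. Reading a Gaussian variance off an empirical Laplace transform at a large argument is an idea from deconvolution (Matias, 2002).

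### 1.2 Outline of the Work

Section 2 gives the setting and the main theorems. Section 3 constructs the examples for the lower bounds, and Section 4 proves the upper bounds. Section 5 treats a single path with randomised observation times. Section 6 discusses the consequences for training.

## 2 Recall: Forecasts and Jumps of the PD-NJ-ODE

### 2.1 Intuitive Example Application

Two wards measure each patient's temperature once a day. In the first, temperatures drift slowly and differently for each patient. In the second, all patients follow nearly the same daily cycle, and the thermometer is slightly worse. Both wards use the same protocol: the higher the recent readings, the closer the next measurement is to the hour at which that cycle peaks.

In both wards, high readings tend to follow high readings. In the first this happens because the patient is warm, and in the second because the protocol moves the measurement. We will arrange that the records have exactly the same law. Yet a surprising reading says something about the patient in the first ward and almost nothing in the second, so the correct jumps differ.

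### 2.2 Technical Background and Mathematical Notation

A *model* consists of a real càdlàg process $X$ on $[0,1]$, finitely many random times $0=t_0<\dots<t_n\le1$, and noise variables $(\epsilon_k)_{k\ge0}$. We set $t_k=\infty$ for $k>n$. The observations are $O_{t_k}=X_{t_k}+\epsilon_k$, and the *data law* is the law of $(t_k,O_{t_k})_{k\le n}$. Let $\mathcal A_{t_k}$ be generated by the times and observations with index at most $k$. Let $\mathcal A_{t_k-}=\mathcal A_{t_{k-1}}\vee\sigma(t_k)$, with $\mathcal A_{t_0-}$ trivial. On $\{n\ge k\}$, the *forecast* and the *value after the jump* are
$$\hat X_{t_k-}=\mathbb E[X_{t_k}\mid\mathcal A_{t_k-}],\qquad \hat X_{t_k}=\mathbb E[X_{t_k}\mid\mathcal A_{t_k}].$$
The noise-adapted loss of Andersson et al. is a weighted sum of the terms $|O_{t_k}-Z_{t_k-}|^2$, where $Z$ is the model output. Their convergence result concerns the distance between $Z_{t_k-}$ and the forecast.

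Fix $\alpha\in(0,1]$ and $L>0$. For $J\in\mathbb N$, put $h=1/J$ and call $I_j=((j-1)h,jh]$, $1\le j\le J$, the *cells*. Write $\operatorname{osc}_IX=\sup_{s,t\in I}|X_t-X_s|$ and $\|U\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{U^2/s^2}\le2\}$.

**Assumption 2.1.**

1. $\mathbb EX_0^2<\infty$, and $\|\operatorname{osc}_IX\|_{\psi_2}\le L|I|^\alpha$ for every interval $I\subset[0,1]$.
2. For some unknown $v\in[1,2]$, each $\epsilon_k$ has law $\mathcal N(0,v)$ and is independent of $(X,t_0,\dots,t_k,\epsilon_0,\dots,\epsilon_{k-1})$.
3. For $k\ge1$, the process $X$ is conditionally independent of $t_k$ given $\mathcal A_{t_{k-1}}$.
4. With probability at least $1-h^4$, every cell contains an observation time.

We denote the class of these models by $\mathcal M_{\rm dep}$. The subclass in which $(t_k)_k$ is independent of $(X,(\epsilon_k)_k)$ is $\mathcal M_{\rm ind}$.

**Remark 2.2.** For suitable $L$, item 1 covers deterministic $\alpha$-Hölder functions and fractional Brownian motion with Hurst index $\alpha$. Item 3 is Assumption 4.1(ix) of Andersson et al. Their Assumption C.1(vii) asks the noise to be independent of later observation times as well. Read literally, this excludes times that react to a noisy reading. Item 2 keeps the independence from the past, which is what makes the forecasts of $O$ and $X$ agree (see their Section 3.3).

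**Definition 2.3.** A *learning rule* receives the exact data law and returns, for each $k$, a measurable function $Z_{t_k}$ of $(t_i,O_{t_i})_{i\le k}$. Its error at the $k$-th jump is
$$d_k^+(Z,\hat X)=\mathbb E\big[\,|Z_{t_k}-\hat X_{t_k}|\;\big|\;n\ge k\big].$$

This is the metric $d_k$ of Andersson et al. with the left limits replaced by the values after the jump. Throughout, $J$ is sufficiently large in terms of $\alpha$ and $L$, and the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $L$. We set
$$r=\Big(\frac{h^{2\alpha+1}}{\log J}\Big)^{\frac{2\alpha}{4\alpha+1}}.$$

**Theorem 2.4.** *For every $0\le k\le J$, with the infimum over all learning rules,*
$$\inf_Z\sup_{\mathcal M_{\rm dep}}d_k^+(Z,\hat X)\asymp r,\qquad \inf_Z\sup_{\mathcal M_{\rm ind}}d_k^+(Z,\hat X)\asymp h^{2\alpha}.$$
*In each class, one rule attains the upper bound for all $k$.*

**Theorem 2.5.** *For every $N\in\mathbb N\cup\{\infty\}$, with the infimum over all estimators based on $N$ independent observed paths,*
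$$\inf_{\hat v}\sup_{\mathcal M_{\rm dep}}\mathbb E|\hat v-v|\asymp r+\sqrt{h/N},\qquad \inf_{\hat v}\sup_{\mathcal M_{\rm ind}}\mathbb E|\hat v-v|\asymp h^{2\alpha}+\sqrt{h/N}.$$
*Here $N=\infty$ means that the data law is known.*

The two theorems are linked by Tweedie's formula.

**Lemma 2.6.** *On $\{n\ge k\}$, the observation $O_{t_k}$ has a smooth positive conditional density $g_k$ given $\mathcal A_{t_k-}$. The score $S_k=(g_k'/g_k)(O_{t_k})$ is determined by the data law, and*
$$\hat X_{t_k}=O_{t_k}+vS_k,\qquad \mathbb E[S_k^2\mid n\ge k]\le1.$$

*Proof.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density. By item 2, $g_k(o)=\mathbb E[\varphi_v(o-X_{t_k})\mid\mathcal A_{t_k-}]$. Differentiating and applying Bayes' formula gives $vS_k=-\mathbb E[\epsilon_k\mid\mathcal A_{t_k}]$, which is the first claim. Jensen's inequality bounds the second moment by $1/v\le1$. ∎

The upper and lower bounds both use a time scale of
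$$m=\big\lceil(h^{2\alpha}\log J)^{-1/(4\alpha+1)}\big\rceil$$
cells. Direct computation gives
$$(mh)^{2\alpha}\asymp r\asymp\frac{h^\alpha}{\sqrt{m\log J}},\qquad m^{4\alpha+1}h^{2\alpha}\le\frac{32}{\log J},\tag{1}$$
$$h^{-\alpha/3}\le m\le h^{-1/2},\qquad mr\lesssim h^{4\alpha^2/(4\alpha+1)}.\tag{2}$$

## 3 Two Models with the Same Noisy Observations

### 3.1 Setting for the Construction

Let $W_j=[(j-\frac34)h,(j-\frac14)h]\subset I_j$. Choose a $C^1$ function $\phi$ with $\phi(0)=0$, $\phi=j$ on $W_j$, and $0\le\phi'\le8/h$. Let $\chi(x)=\cos(\frac\pi2\sin^2\frac{\pi x}2)$ for $|x|\le1$ and $\chi(x)=0$ otherwise. Then $\chi$ is $C^1$ and $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$. For a sequence $z$ and $M\in\mathbb N$, put
$$P^M_z(t)=\sum_iz_i\,\chi\big(\phi(t)/M-i\big).$$
This path is constant on each $W_j$. Moreover, $P^1_z(0)=z_0$ and $P_z^1=z_j$ on $W_j$.

Let $a=ch^\alpha$ and $b=c(mh)^\alpha$, where $c\le1/30$ is a small positive constant. With independent standard normal variables $\zeta_i,\xi_j$, define the Gaussian reference vector
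$$\Gamma_j=b\sum_i\zeta_i\,\chi(j/m-i)+\xi_j,\qquad0\le j\le J.$$
Let $\mu_j$ be the linear function with $\mu_j(\Gamma_0,\dots,\Gamma_{j-1})=\mathbb E[\Gamma_j\mid\Gamma_0,\dots,\Gamma_{j-1}]$, where $\mu_0=0$. Let $\beta_j^2$ be the variance of this conditional expectation. Then
$$\Gamma_j\mid\Gamma_0,\dots,\Gamma_{j-1}\ \sim\ \mathcal N(\mu_j,\,1+b^2-\beta_j^2).\tag{3}$$

### 3.2 Non-Identifiability Theorem

**Theorem 3.1.** *There are two models in $\mathcal M_{\rm dep}$ with the same data law whose noise variances satisfy $v_1-v_0\gtrsim r$. Both processes are Gaussian with $C^1$ paths, and both are observed by the same deterministic rule, with gaps of at least $h/4$.*

*There are also two models in $\mathcal M_{\rm ind}$ with the same data law and $v_1-v_0\gtrsim h^{2\alpha}$. In all four models, $g_k$ is a normal density with variance at most $2$.*

We first bound the roughness of the paths and the size of the forecasts.

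**Lemma 3.2.** *If $\|z_i\|_{\psi_2}\le1$ for all $i$, then $\|\operatorname{osc}_IP_z^M\|_{\psi_2}\lesssim(|I|/(Mh))^\alpha$.*

*Proof.* The function $\phi/M$ maps $I$ into an interval of length $y=8|I|/(Mh)$. At most $y+3$ coefficients contribute on it, and at most two at each point. Let $z^*$ be the largest of their absolute values. Then $\operatorname{osc}_IP^M_z\lesssim\min(y,1)z^*$. The maximal inequality for $\psi_2$ (van der Vaart and Wellner, 1996, Lemma 2.2.2) gives $\|z^*\|_{\psi_2}\lesssim\sqrt{\log(y+3)}$. Finally, $\min(y,1)\sqrt{\log(y+3)}\lesssim y^\alpha$. ∎

**Lemma 3.3.** *With $\beta^2=2mb^4$, we have $\beta_j^2\le\beta^2\le64c^2a^2/\log J$ and $\beta^2\le b^2/2$.*

*Proof.* We have $\beta_j^2=\gamma^\top\Sigma^{-1}\gamma$, where $\Sigma\succeq I$ is the covariance matrix of $(\Gamma_i)_{i<j}$ and $\gamma_i=\operatorname{Cov}(\Gamma_i,\Gamma_j)$. The entries $\gamma_i$ are bounded by $b^2$ and vanish for $j-i\ge2m$. Hence $\beta_j^2\le2mb^4$. Next, $\beta^2/a^2=2c^2m^{4\alpha+1}h^{2\alpha}$, so (1) gives the second inequality. Finally, $\beta^2/b^2=2mb^2\lesssim mr\to0$ by (2). ∎

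The slow signal in $\Gamma$ has size $b$, far more than the amount $a$ by which a Hölder path can vary within a cell. By Lemma 3.3, however, its forecast is smaller than $a$ with high probability. The forecast can therefore be imitated by choosing where in the cell to observe.

*Proof of Theorem 3.1.* Both models use the following rule. Having observed $O_{t_0},\dots,O_{t_{j-1}}$, where $1\le j\le J$, evaluate $\mu_j$ on these values. If $|\mu_j|\le a$, let $t_j$ be the unique point of $W_j$ with
$$a\sin(2\pi t_j/h)=\mu_j.$$
Otherwise, make no further observations. The processes and noise variances are
$$X^0=bP^m_\zeta,\qquad v_0=1,$$
$$X^1_t=a\sin(2\pi t/h)+P^1_\omega(t),\qquad v_1=1+b^2-\beta^2.$$
Here $\omega_j\sim\mathcal N(0,\beta^2-\beta_j^2)$, $0\le j\le J$, are independent, and the other $\omega_j$ are zero. In each model the noise is i.i.d. and independent of the process.

*Equality of the data laws.* Since $X^0$ is constant on each $W_j$, the observations in model 0 have the law of $\Gamma$, stopped by the rule. Their conditional laws are given by (3). In model 1, on $\{n\ge j\}$,
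$$O_{t_j}=\mu_j+\omega_j+\epsilon_j.$$
The earlier observations are functions of $(\omega_i,\epsilon_i)_{i<j}$. Thus $\omega_j+\epsilon_j$ is independent of them, and its variance is $\beta^2-\beta_j^2+v_1=1+b^2-\beta_j^2$. The conditional law is again (3). The times are the same functions of the observations in both models, so the data laws agree.

*Verification of Assumption 2.1.* Item 1 holds for small $c$, by Lemma 3.2, the bound $\beta\le a$, and $\operatorname{osc}_I\sin(2\pi\,\cdot/h)\le2\pi(|I|/h)^\alpha$. Items 2 and 3 hold because $t_j$ is a function of the earlier observations. For item 4, Lemma 3.3 and $c\le1/30$ give $a^2\ge12\beta^2\log J$. The rule therefore stops early with probability at most
$$2Je^{-a^2/(2\beta^2)}\le2h^5\le h^4.$$
Finally, $v_1-v_0\ge b^2/2\gtrsim r$.

*Independent times.* Observe at $0$ and at the midpoints of the cells. The process $aP^1_\zeta$ with $v_0=1$ and the process $0$ with $v_1=1+a^2$ both give i.i.d. $\mathcal N(0,1+a^2)$ observations. ∎

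**Remark 3.4.** Since $n$ is random in this example, the appropriate loss weights are $t_k-t_{k-1}$, as in Proposition 4.9 of Andersson et al. The noise-adapted loss is then minimised by $Z_{t_k-}=\mu_k$, which is the correct forecast in both models.

One can also clip $\mu_j$ to $[-a,a]$ instead of stopping. Then $n=J$, every cell is observed, and the data laws are within $2h^5$ in total variation. A smaller $c$ replaces $5$ by any fixed exponent.

## 4 Optimal Estimation with a Dependent Observation Framework

### 4.1 Intuition on the Estimator

Take one observation per cell and compute sample variances over blocks of $m$ cells. The movement of $X$ within a block causes a bias of order $(mh)^{2\alpha}$. With independent times this is the only bias, so $m=2$ is best. With dependent times, the noise of one reading can also correlate with the position of later readings in their cells. This adds a bias of order $h^\alpha/\sqrt m$, and balancing the two gives the exponent.

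The second bias also appears, with the opposite sign, in the variance of the block means. We isolate it by estimating that variance twice, once from a second moment and once from a Laplace transform at a large argument $\lambda$. A change of variance affects the logarithm of the transform at order $\lambda^2$, while a bounded displacement affects it only at order $\lambda$. This gains a factor $\lambda\asymp\sqrt{\log J}$.

### 4.2 Setting for the Estimator

Let $Y_j$ be the first observation in $I_j$. Put $p=\lceil\frac\alpha{100}\log J\rceil$ and $\lambda=\sqrt p$. A *block* is a set $B=\{im+1,\dots,(i+1)m\}$ with $p\le i<\lfloor J/m\rfloor$, and $B^-$ denotes the $pm$ indices preceding it. For a sequence $y$ and a given block, write
$$\bar y=\frac1m\sum_{j\in B}y_j,\qquad y^+=\sqrt m\,\bar y,\qquad y^-=\frac1{p\sqrt m}\sum_{j\in B^-}y_j.$$
For each block define
$$Q=\sum_{j\in B}(Y_j-\bar Y)^2,\qquad D=Y^+-Y^-.$$
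On a path with an empty cell, set $Q=D=0$ for all blocks. Let $\langle\cdot\rangle$ be the average over the $\nu\asymp N/(mh)$ blocks of all $N$ paths. The estimator $\hat v_N$ is the projection onto $[1,2]$ of
$$\frac{\langle Q\rangle+\langle D^2\rangle-V}{m-1},\qquad\text{where}\quad V=\frac2{\lambda^2}\log\langle\cosh\lambda D\rangle.\tag{4}$$
For $N=\infty$, averages over paths are replaced by expectations.

### 4.3 Convergence Theorem with Dependence

**Theorem 4.1.** *Under items 1, 2 and 4 of Assumption 2.1, $\mathbb E|\hat v_N-v|\lesssim r+\sqrt{h/N}$ for all $N\in\mathbb N\cup\{\infty\}$.*

For the analysis we fill the empty cells with fictitious observations. Let $e_j'$ be i.i.d. $\mathcal N(0,v)$ and independent of the model. If $I_j$ contains an observation time, let $s_j$ be the first one and $e_j$ its noise. Otherwise let $s_j=jh$ and $e_j=e_j'$.

**Lemma 4.2.** *The variable $e_j$ has law $\mathcal N(0,v)$ and is independent of $\mathcal F_j=\sigma(X,s_1,\dots,s_j,e_1,\dots,e_{j-1})$. In particular, the $e_j$ are i.i.d. and independent of $X$.*

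*Proof.* Let $\mathcal G_k=\sigma(X,(e_i')_i,t_0,\dots,t_k,\epsilon_0,\dots,\epsilon_{k-1})$. The event $A_k=\{t_{k-1}\le(j-1)h<t_k\le jh\}$ lies in $\mathcal G_k$. On $A_k$, the generators of $\mathcal F_j$ agree with $\mathcal G_k$-measurable variables, and $e_j=\epsilon_k$, which is independent of $\mathcal G_k$. On the event that $I_j$ is empty, $e_j=e_j'$, which is independent of that event and $\mathcal F_j$ jointly. These events partition the probability space, and summing over them proves the claim. ∎

*Proof of Theorem 4.1.* Let $N<\infty$. Until Step 4 we use the filled paths, for which
$$Y_j=x_j+u_j+e_j,\qquad x_j=X_{jh},\qquad u_j=X_{s_j}-X_{jh}.$$
The displacement $u_j$ is $\mathcal F_j$-measurable, and $|u_j|\le U_j:=\operatorname{osc}_{I_j}X$. We decompose
$$D=G+\theta+\rho,\qquad G=e^+-e^-,\quad\theta=x^+-x^-,\quad\rho=u^+-u^-.$$
Then $|\rho|\le R:=U^++U^-$, and both $\theta$ and $R$ are functions of $X$. By Lemma 4.2, $G\sim\mathcal N(0,\tau^2)$ is independent of $X$, where $\tau^2=v(1+1/p)\le4$.

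Put $\eta=mr$. Item 1 and (1) give
$$\|R\|_{\psi_2}\le2L\sqrt m\,h^\alpha\lesssim\lambda\eta,\qquad\|\theta\|_{\psi_2}\le L\sqrt m\,((p+1)mh)^\alpha\lesssim\lambda^2\sqrt\eta.\tag{5}$$
By (2), $\eta$ times any fixed power of $\lambda$ tends to zero. In particular, $\mathbb Ee^{4\lambda(|\theta|+R)}\lesssim1$. We write $A\approx A'$ if
$$\mathbb E|A-A'|\lesssim\eta+\sqrt{m/\nu}.$$
The right side has order $m(r+\sqrt{h/N})$.

We will use the following bound twice. Given the $N$ processes, the variables $G$ of two blocks are independent unless the blocks lie on the same path at most $p$ blocks apart. If $F$ is, for each block, a function of its $G$ and its process $X$, then
$$\mathbb E\big|\langle F\rangle-\langle\mathbb E[F\mid X]\rangle\big|\le\sqrt{(2p+1)/\nu}\ \max_B\|F\|_2.\tag{6}$$

*Step 1: the sample variances.* With $\tilde x_j=x_j+u_j$ and sums over $j\in B$,
$$Q=\sum(e_j-\bar e)^2+\sum(\tilde x_j-\bar{\tilde x})^2+2\sum e_j(x_j-\bar x+u_j)-2e^+u^+.$$
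The first sums are independent across blocks, with mean $(m-1)v$ and variance $O(m)$. The second sum is nonnegative and has expectation $O(m(mh)^{2\alpha})=O(\eta)$. The terms of the third sum are martingale differences by Lemma 4.2, because $\mathcal F_j$ contains the whole path $X$. Their second moments are $O(1)$, so the average of the third sums has $L^2$-norm $O(\sqrt{m/\nu})$. Hence
$$\langle Q\rangle\approx(m-1)v-2\langle e^+u^+\rangle.\tag{7}$$

*Step 2: the second moment of $D$.* We expand
$$D^2=(G+\theta)^2+2e^+u^+-2e^+u^--2e^-\rho+2\theta\rho+\rho^2.$$
Since $\|e^-\|_2=\sqrt v/\lambda$, Cauchy–Schwarz and (5) bound the $L^1$-norms of the last three terms by constant multiples of $\eta$, $\lambda^3\eta^{3/2}$ and $\lambda^2\eta^2$. All of these are $O(\eta)$.

The variable $e^+$ is centred and independent of $\mathcal F_{\min B}$. Both $u^-$ and the products $e^+u^-$ of earlier blocks are $\mathcal F_{\min B}$-measurable. These products are therefore orthogonal, with second moments $O(1)$, and $\langle e^+u^-\rangle\approx0$. Applying (6) to $(G+\theta)^2$ and using $p\le m$, we obtain
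$$\langle D^2\rangle\approx\tau^2+\langle\theta^2\rangle+2\langle e^+u^+\rangle.\tag{8}$$

*Step 3: the Laplace transform.* Let
$$F_\pm=\cosh(\lambda(G+\theta))\,e^{\pm\lambda R},\qquad H_\pm=\cosh(\lambda\theta)\,e^{\pm\lambda R}.$$
Then $F_-\le\cosh\lambda D\le F_+$ and $\mathbb E[F_\pm\mid X]=e^{\lambda^2\tau^2/2}H_\pm$. The inequality $\cosh^2y\le\cosh2y$ gives
$$\|F_\pm\|_2\lesssim e^{\lambda^2\tau^2}\le e^{4p}\lesssim h^{-\alpha/25}.\tag{9}$$
By (2), $\sqrt{2p+1}\,h^{-\alpha/25}\le\sqrt m$. So (6) shows that
$$\Delta_\pm:=\big|\langle F_\pm\rangle-e^{\lambda^2\tau^2/2}\langle H_\pm\rangle\big|\approx0.$$
The function $y\mapsto\log\max(y,1)$ is nondecreasing and $1$-Lipschitz. Since $\langle\cosh\lambda D\rangle\ge1$ and $\langle H_+\rangle\ge1$, it follows that
$$\log\langle H_-\rangle-\Delta_-\ \le\ \tfrac{\lambda^2}2(V-\tau^2)\ \le\ \log\langle H_+\rangle+\Delta_+.$$
Jensen's inequality and $\log\cosh y\ge y^2/2-y^4/12$ give
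$$\log\langle H_-\rangle\ge\tfrac{\lambda^2}2\langle\theta^2\rangle-\langle\lambda^4\theta^4+\lambda R\rangle.$$
In the other direction,
$$\log\langle H_+\rangle\le\langle H_+-1\rangle\le\tfrac{\lambda^2}2\langle\theta^2\rangle+\big\langle(\lambda^4\theta^4+\lambda R)\,e^{\lambda(|\theta|+R)}\big\rangle.$$
By (5), both remainders have expectation $O(\lambda^{12}\eta^2+\lambda^2\eta)=O(\lambda^2\eta)$. Dividing by $\lambda^2/2$ yields
$$V\approx\tau^2+\langle\theta^2\rangle.\tag{10}$$
Combining (7), (8) and (10), we obtain $\langle Q\rangle+\langle D^2\rangle-V\approx(m-1)v$. This is the claimed bound for the filled paths.

*Step 4: empty cells and $N=\infty$.* A path has an empty cell with probability at most $h^4$. For the filled paths, $\|Q\|_2\lesssim m$ and $\|D^2\|_2\lesssim1$, and (9) gives $\|\cosh\lambda D\|_2\lesssim m$. By Cauchy–Schwarz, setting $Q=D=0$ on such paths changes each of the three averages by $O(mh^2)$ in $L^1$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so (4) changes by $O(h^2)=O(r)$. Projecting onto $[1,2]$ cannot increase the error.

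Finally, $\hat v_N\to\hat v_\infty$ almost surely by the law of large numbers. Bounded convergence gives the case $N=\infty$. ∎

We can now prove the main theorems. We use Le Cam's inequality in the following form. Suppose that two priors are concentrated on models with noise variances $v_0$ and $v_1$, and that the resulting laws of the sample have total variation distance $\delta$. Then every estimator has worst-case expected error at least $|v_1-v_0|(1-\delta)/2$.

*Proof of Theorem 2.5.* Theorem 3.1 gives the lower bounds $r$ and $h^{2\alpha}$ for every $N$. For the term $\sqrt{h/N}$, observe $X=0$ at time $0$ and at the cell midpoints, with $v=1$ or $v=1+\frac12\sqrt{h/N}$. The Kullback–Leibler divergence of the second sample law from the first is at most $N(J+1)h/(16N)\le1/8$. Hence $\delta\le1/4$ by Pinsker's inequality.

The upper bound for $\mathcal M_{\rm dep}$ is Theorem 4.1. For $\mathcal M_{\rm ind}$, use $\langle Q\rangle$ over disjoint blocks of two cells. Step 1 applies with $m=2$ and $\eta=h^{2\alpha}$. The $e_j$ are now independent of $(X,(s_j)_j)$, so the products $e^+u^+$ are orthogonal and $\langle e^+u^+\rangle\approx0$. Step 4 adds an error $O(h^2)$. ∎

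*Proof of Theorem 2.4.* Let $\hat v_\infty$ be the estimator of Theorem 2.5 for the class in question, and put
$$Z_{t_k}=O_{t_k}+\hat v_\infty S_k.\tag{11}$$
This rule depends only on the data law. Lemma 2.6 gives $d_k^+(Z,\hat X)\le|\hat v_\infty-v|$, which proves the upper bounds.

For the lower bounds, take a pair from Theorem 3.1. Any rule returns the same $Z$ for both models, and they have the same $S_k$. Since $g_k$ is normal with variance at most $2$, we have $\mathbb E[|S_k|\mid n\ge k]\ge\pi^{-1/2}$. Lemma 2.6 and the triangle inequality give
$$d_k^+(Z,\hat X^0)+d_k^+(Z,\hat X^1)\ge\pi^{-1/2}(v_1-v_0).\tag{12}$$
This proves the lower bounds. ∎

**Remark 4.3.** The exponent in Theorem 2.5 does not rely on Gaussian noise. Suppose the $\epsilon_k$ have any common centred law with bounded fourth moment. Steps 1 and 4, together with $\mathbb E|e^+u^+|\lesssim\sqrt m\,h^\alpha$, bound the error of $\langle Q\rangle/(m-1)$ by a multiple of $(mh)^{2\alpha}+h^\alpha/\sqrt m+\sqrt{h/N}$. Choosing $m\asymp h^{-2\alpha/(4\alpha+1)}$ gives the rate up to its logarithmic factor.

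## 5 A Single Path with Randomised Observation Times

The rule in Section 3 is deterministic. For a single path, the lower bound survives if the signal is a fixed function and all permitted times have probability bounded away from zero.

For $q\ge2$, consider the grid points $\gamma_{j,l}=(j-\frac34)h+\frac{lh}{2q}\in W_j$, $1\le l\le q$. Let $\mathcal M_{\rm reg}(q,\pi_0)$ consist of the models that satisfy item 2 of Assumption 2.1 and have the following properties:

- The process is a deterministic function $f$ with $|f(t)-f(s)|\le L|t-s|^\alpha$.
- There are $n=J$ observations after time $0$, with $t_j\in\{\gamma_{j,1},\dots,\gamma_{j,q}\}$.
- Given $\mathcal A_{t_{j-1}}$, each of these $q$ points has probability at least $\pi_0$.

This is nonparametric regression with a sequential design. The estimator knows neither $f$ nor the sampling probabilities.

**Theorem 5.1.** *There are $q$ and $\pi_0>0$, depending only on $\alpha$, such that for one observed path*
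$$\inf_{\hat v}\sup_{\mathcal M_{\rm reg}(q,\pi_0)}\mathbb E|\hat v-v|\asymp\big(n^{2\alpha+1}\log n\big)^{-\frac{2\alpha}{4\alpha+1}}+n^{-1/2}.$$
*In particular, the rate is $n^{-1/2}$ if and only if $\alpha\ge1/\sqrt8$.*

We need a standard moment matching bound.

**Lemma 5.2.** *Let $A$ and $A'$ have the same first $q-1$ moments, and let $\xi\sim\mathcal N(0,w)$ with $w\ge1$ be independent of them. For $s\ge0$,*
$$\operatorname{TV}(sA+\xi,\,sA'+\xi)\le C_q\,s^q\,(\mathbb E|A|^q+\mathbb E|A'|^q).$$

*Proof.* Expand $y\mapsto\varphi_w(\cdot-y)$ to order $q-1$ at $0$. The remainder has $L^1$-norm at most $|y|^q\|\varphi_1^{(q)}\|_1/q!$. Substitute $y=sA$ and $y=sA'$ and take expectations. The polynomial terms agree. ∎

*Proof of Theorem 5.1.* Theorem 4.1, with $2L$ in place of $L$, gives the upper bound. The lower bound $n^{-1/2}$ follows as before, using $f=0$ and independent uniform times. The threshold is the solution of $2\alpha(2\alpha+1)/(4\alpha+1)=1/2$. It remains to prove the lower bound $r$.

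Let $q=\lceil3/\alpha^2\rceil$. Since $a^2\le mb^2\lesssim mr$, (2) gives
$$Ja^q\le J(mb^2)^{q/2}\to0.\tag{13}$$
Let $z_1,\dots,z_q$ be the nodes of the Gauss–Hermite quadrature for $\mathcal N(0,1)$, and let $\Lambda_i$ be their Lagrange polynomials. For standard normal $\zeta$, put
$$w_i(y,s)=\mathbb E\Lambda_i\big(y+\sqrt{1-s}\,\zeta\big).$$
These weights sum to one, and $\sum_iw_i(y,s)\delta_{z_i}$ has the same first $q-1$ moments as $\mathcal N(y,1-s)$. The numbers $w_i(0,0)$ are the quadrature weights, which are positive. By continuity, there are $\delta_0,\pi_0\in(0,1/q]$ such that $w_i(y,s)\ge\pi_0$ for $|y|\le\delta_0$ and $0\le s\le\delta_0$.

Let $\mathbb Q$ be the law under which the observed values are $\Gamma$ and, independently of them, the times are independent and uniform on their grid points. We construct two priors whose data laws both approach $\mathbb Q$, decreasing $c$ where necessary.

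*First prior.* Let $f=bP^m_{\zeta'}$, where the $\zeta_i'$ are i.i.d. with law $\sum_iw_i(0,0)\delta_{z_i}$. Use independent uniform times and $v_0=1$. Lemma 3.2, applied to constant coefficients, shows that every realisation of $f$ satisfies the Hölder bound.

The observed values are distributed as $\Gamma$ with $\zeta'$ in place of $\zeta$. Replace the at most $J+1$ relevant coefficients one at a time. Each of them multiplies a vector of length at most $b\sqrt{2m}$. By rotation invariance of the noise and Lemma 5.2, each replacement costs $O((mb^2)^{q/2})$ in total variation. By (13), the distance to $\mathbb Q$ tends to zero.

*Second prior.* Let $\kappa_1,\dots,\kappa_J$ be independent and uniform modulo $q$, and draw $i_0$ independently with the weights $w_i(0,0)$. Let $f$ be the piecewise linear function with
$$f(0)=az_{i_0},\qquad f(\gamma_{j,l})=az_{l+\kappa_j},$$
where indices are taken modulo $q$ and $f$ is constant after the last grid point. The nodes are at least $h/(2q)$ apart, so $f$ satisfies the Hölder bound for small $c$. Put $v_1=1+b^2-a^2$.

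Given the past observations, let $y_j$ be $\mu_j/a$ clipped to $[-\delta_0,\delta_0]$. Choose $t_j=\gamma_{j,l}$ with probability $w_{l+\kappa_j}(y_j,\beta_j^2/a^2)$. By Lemma 3.3, $\beta_j^2/a^2\le\delta_0$, so every realisation of the prior lies in $\mathcal M_{\rm reg}(q,\pi_0)$.

Under this prior, $\kappa_j$ is independent of the observations before cell $j$. Given those observations, the event $\{t_j=\gamma_{j,l},\ f(t_j)=az_i\}$ therefore has probability
$$q^{-1}\,w_i(y_j,\beta_j^2/a^2).$$
So $t_j$ is conditionally uniform and independent of $O_{t_j}$. If $|\mu_j|\le\delta_0a$, Lemma 5.2 puts the conditional law of $O_{t_j}$ within $O(a^q)$ of $\mathcal N(\mu_j,a^2-\beta_j^2+v_1)$, which is the law in (3). The same holds for $O_{t_0}$. Coupling step by step bounds the distance to $\mathbb Q$ by
$$O(Ja^q)+\mathbb Q\big(\max_j|\mu_j|>\delta_0a\big)\le O(Ja^q)+2J\exp\Big(-\frac{\delta_0^2\log J}{128c^2}\Big).$$
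This tends to zero for small $c$.

Finally, $v_1-v_0=b^2(1-m^{-2\alpha})\gtrsim r$, and Le Cam's inequality completes the proof. ∎

## 6 Practical Implications of the Results

**No training scheme removes the error.** Inequality (12) holds for every fixed $Z$, and the two models generate training sets with the same distribution. The lower bound thus applies to every loss, architecture and number of training paths, even if the observation protocol is known. Validation on held-out noisy data cannot reveal the error either.

**Conditional variances have the same limit.** Remark 3.6 of Andersson et al. recovers conditional moments of $X$ when the noise moments are known. By item 2,
$$\operatorname{Var}(X_{t_k}\mid\mathcal A_{t_k-})=\operatorname{Var}(O_{t_k}\mid\mathcal A_{t_k-})-v.$$
The first term on the right is determined by the data law. By Theorem 2.5, not knowing $v$ therefore costs an error of exact order $r$ with dependent times and $h^{2\alpha}$ with independent ones.

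**The jump term can be restored with a correction.** Write $Z_{t_k}=O_{t_k}+z(O_{t_k})$, where the $C^1$ function $z$ may depend on $\mathcal A_{t_k-}$ and both $z$ and $z'$ are uniformly bounded. Integration by parts, as in Stein (1981) and Hyvärinen (2005), gives, conditionally on $n\ge k$,
$$\mathbb E\big[(O_{t_k}-Z_{t_k})^2+2\hat v_\infty z'(O_{t_k})\big]=\mathbb E\big[(Z_{t_k}-O_{t_k}-\hat v_\infty S_k)^2\big]-\hat v_\infty^2\,\mathbb ES_k^2.$$
The left side is the squared jump term of the original loss plus a derivative penalty. Up to a constant, it equals the squared distance to the rate-optimal rule (11).

## 7 Conclusion

We found the exact order of accuracy with which the jumps of the optimal prediction can be learned from noisy observations at time resolution $h$. Passing from independent to conditionally independent observation times worsens it by a power of $h$, for every $\alpha\in(0,1]$. The same mechanism moves the root-$n$ threshold for variance estimation in regression from $1/4$ to $1/\sqrt8$.

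The lower bounds carry over to every larger class of models. The matching upper bound for the jumps is proved for scalar processes with Gaussian noise and a known data law. A finite-sample version would also have to estimate the scores $S_k$, which we have not addressed.
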